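# A Moment-Determinate Probabilistic Program That Needs a Tower of Joint Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based inference replaces the joint distribution of a program's variables with a simpler one that has the same moments up to some order $r$. The usual justification, adopted by Randone et al. for their Gaussian Semantics, is that the distribution is determined by its moments. We show that this hypothesis gives no elementary bound on $r$. We exhibit a straight-line program with $2n-1$ multiplications that satisfies both hypotheses of their universal approximation theorem. For small $\varepsilon$, the least order that forces every distribution with the same joint moments to lie within bounded-Lipschitz distance $\varepsilon$ of the output is a tower of $n$ exponentials topped by $2^{\Theta(n)}/\varepsilon$. When the order is a tower shorter by a large constant, the moments are compatible with the last variable being zero with probability $0.99$, although it is almost always exponentially large. In that range, maximum-entropy densities also have large Kullback–Leibler error. The results concern what joint moments can guarantee, for instance after moment-preserving pruning. They do not bound the error of unpruned, component-by-component matching.

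## 1 Introduction

A probabilistic program transforms a joint distribution over its variables, and inference asks for the distribution at the exit. Moments of this distribution are often much easier to compute than its density. Several methods therefore compute moments first and then choose a distribution that has them [Karimi et al. 2022; Kofnov et al. 2023; Moosbrugger et al. 2022].

Randone et al. [2024] do this at every program location, using Gaussian mixtures (GMs). Their universal approximation theorem states that suitable orders give convergence to the exact semantics, under two hypotheses:

- **H1)** every distribution in the exact semantics is determined by its moments;
- **H2)** the boundary of every tested or observed condition has probability zero.

The theorem gives no bound on the orders. Their operator matches each mixture component separately, so the number of components can grow exponentially. To control this growth at order two, they merge components while preserving the moments of the joint distribution.

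This raises a quantitative question. If we rely only on the joint moments being correct, how large must the order be for a program of a given size that satisfies H1 and H2?

### 1.1 Motivating Example

Consider the following program, which we call $\mathit{Chain}_n$. Each call to `gauss(0,10)` draws a fresh centered Gaussian with standard deviation 10.

```
x[1] = gauss(0,10) * gauss(0,10)
for i in 2..n:
    x[i] = gauss(0,10) * gauss(0,10)
    x[i] = x[i] * x[i-1]
```

It is a hierarchical model in which each variable sets the scale of the next. It has no branches or observations, and all its moments have closed forms. We will show that it satisfies H1.

The last variable satisfies $|x_n|>2^n$ with probability at least $1-2^{-n}$. Yet there is a GM in which $x_n=0$ with probability at least $0.99$, and whose joint moments are exactly those of the program up to an order that is a tower of $n-O(1)$ exponentials.

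### 1.2 Proposed Approach

A distribution on the line with two exponential tails is only just determined by its moments: $r$ moments resolve it at scale about $1/\log r$. We show that in $\mathit{Chain}_n$ this loss recurs at every level. Given a typical value of $x_1$, the joint moments of order $r$ control only polylogarithmically many conditional moments of $x_2$. Given also $x_2$, they control polynomially many in $\log\log r$ for $x_3$, and so on.

**Contributions.**

1. We determine the order at which the joint moments of $\mathit{Chain}_n$ guarantee a small error $\varepsilon$. The upper and lower bounds are towers of the same height $n$ (Theorem 4.1).
2. We show that, at somewhat lower heights, a matching GM can be at almost the largest possible Lévy–Prokhorov distance from the output (Theorem 4.2).
3. We show that in the same range every density $e^{-p}$, with $p$ a polynomial of degree at most $r$, is far from the output in Kullback–Leibler (KL) divergence (Theorem 4.3).

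To our knowledge, the strongest lower bound previously available for a program satisfying H1 was a single exponential in $1/\varepsilon$, coming from the one-dimensional theory.

**Paper Structure.** Section 2 fixes notation, and Section 3 describes the exact and approximate semantics. Section 4 states the results and outlines the proofs. Section 5 discusses related work, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 Background

**Notation.** Logarithms are natural. We set $\exp_0(u)=u$, $\exp_{k+1}(u)=e^{\exp_k(u)}$ and $\mathrm{tow}(k)=\exp_k(1)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We have not tried to optimize any constant.

**Distances.** For finite measures on Euclidean $\mathbb R^n$, the bounded-Lipschitz distance is
$$d(\mu,\nu)=\sup\Big\{\Big|\int f\,d(\mu-\nu)\Big| : |f|\le1,\ f\text{ is 1-Lipschitz}\Big\}.$$
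On probability measures it is related to the Lévy–Prokhorov distance by $d_{LP}^2\le d\le3d_{LP}$.

**Moments and Mixtures.** We write $\mathcal M_r(\mu)$ for the set of probability measures whose moments of total degree at most $r$ exist and equal those of $\mu$. The measure $\mu$ is *determined by its moments* if $\bigcap_r\mathcal M_r(\mu)=\{\mu\}$. As in Randone et al., GMs may be degenerate, so every finitely supported distribution is a GM. We use the following result.

**Richter's theorem** [Schmüdgen 2017, Theorem 1.24]. *Let $\nu$ be a probability measure, and let $F$ be a finite-dimensional space of $\nu$-integrable real functions containing the constants. Then some probability measure with at most $\dim F$ atoms gives the same integral as $\nu$ to every function in $F$.*

## 3 Exact and Moment-Matching Semantics

### 3.1 Exact Semantics

After unrolling, $\mathit{Chain}_n$ consists of $2n-1$ product assignments in the syntax of Randone et al. All variables are initially zero. The output $\mu_n$ is the law of
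$$(X_1,\dots,X_n),\qquad X_j=L_1L_2\cdots L_j,$$
where the $L_j$ are independent copies of $L=100\,GG'$, and $G,G'$ are independent standard Gaussians.

The law $\lambda$ of $L$ has density $w(z)=K_0(|z|/100)/(100\pi)$. The Bessel function $K_0$ is positive, has a logarithmic singularity at $0$, and satisfies $K_0(u)\sim\sqrt{\pi/(2u)}\,e^{-u}$ at infinity. We need four facts.

- **F1)** There is $\kappa\in(0,1]$ such that $w(z)\ge\kappa e^{-\pi|z|/4}$ for all $z$.
- **F2)** $w\in L^2(\mathbb R)$, and the entropy $H=-\int w\log w$ is finite.
- **F3)** $1\le(\mathbb E L^{2k})^{1/2}=100^k(2k-1)!!\le200^kk!$. Hence $\mathbb Ee^{|L|/400}\le2$.
- **F4)** $\mathbb E|L|^{-1/2}=\Gamma(1/4)^2/(10\sqrt2\,\pi)<0.3$. By Markov's inequality, $\Pr(|X_j|\le2^j)\le(0.3\sqrt2)^j\le2^{-j}$.

### 3.2 Moment-Matching Runs

Let $R$ assign an order to each instruction. An *$R$-run* starts from $\delta_0$. At each instruction $v$ it applies the exact semantics, and then replaces the result $D$ with some finite GM in $\mathcal M_{R(v)}(D)$.

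Gaussian Semantics is one $R$-run, since matching every component also matches the mixture. It remains an $R$-run if we add any pruning that preserves the matched moments.

What the joint moments guarantee is measured by
$$e_n(r)=\sup_{\nu\in\mathcal M_r(\mu_n)}d(\nu,\mu_n),\qquad r_n(\varepsilon)=\min\{r:e_n(r)\le\varepsilon\}.$$
The supremum is unchanged if $\nu$ ranges over GMs with at most $\binom{n+r}{r}+1$ components. To see this, apply Richter's theorem to the polynomials of degree at most $r$ together with one test function.

## 4 Tower Theorem

Our main result determines $r_n(\varepsilon)$ up to the constant in the topmost exponent.

**Theorem 4.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\exp_n\!\big(c\,2^n/\varepsilon\big)\ \le\ r_n(\varepsilon)\ \le\ \exp_n\!\big(C^n/\varepsilon\big).$$
*The upper bound holds for all $n\ge1$ and $0<\varepsilon\le1$.*

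For fixed $n\ge2$ and $r\to\infty$, the worst error is therefore $\Theta(1/\log\log\cdots\log r)$, with exactly $n$ logarithms. For the Lévy–Prokhorov distance, the theorem holds with $\varepsilon^2$ in place of $\varepsilon$ in the upper bound.

At somewhat lower heights the failure is almost total.

**Theorem 4.2.** *There is an absolute constant $s_0$ with the following property. If $n>s\ge s_0$ are integers and $r\le\mathrm{tow}(n-s)$, then some GM $\nu\in\mathcal M_r(\mu_n)$ with at most $\binom{n+r}{r}+1$ components satisfies*
$$\nu(x_n=0)\ge1-2/\sqrt s .$$
*In particular, by F4, $d_{LP}(\nu,\mu_n)\ge1-3/\sqrt s$.*

Thus no sound bound that uses only these moments can certify that $x_n\neq0$ with probability above $2/\sqrt s$, although this event has probability one.

The next theorem involves no adversarial choice. It covers the maximum-entropy density of exponential form with prescribed moments up to order $r$, whenever that density exists.

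**Theorem 4.3.** *Under the assumptions of Theorem 4.2, every probability density $q=e^{-p}$ on $\mathbb R^n$, with $p$ a polynomial of degree at most $r$, satisfies*
$$\mathrm{KL}(\mu_n\,\|\,q)\ge\tfrac14\log\log s .$$

For runs we obtain the following.

**Corollary 4.4.** *Let $v^*$ be the last instruction of $\mathit{Chain}_n$.*

1. *If $R(v)\ge4^nr$ for all $v$, every $R$-run ends in $\mathcal M_r(\mu_n)$. In particular, for $r=r_n(\varepsilon)$, every such run has error at most $\varepsilon$.*
2. *If $R(v^*)<r_n(\varepsilon)$, some $R$-run has error greater than $\varepsilon$, however large the other orders are.*

*Proof.* The moments of order at most $k$ after an instruction depend only on those of order at most $2k$ before it. There are fewer than $2n$ instructions, which gives (1).

For (2), put $r=R(v^*)$. At each instruction $v\ne v^*$, use Richter's theorem to match up to order $\max(R(v),4^nr)$. The distribution to be replaced at $v^*$ then lies in $\mathcal M_r(\mu_n)$. So the run may end at any GM in that set, and $e_n(r)>\varepsilon$. ∎

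By (1), the output of Gaussian Semantics at high orders can be replaced with the GM of Theorem 4.2 without changing any moment of order at most $r$. One moment-preserving replacement can therefore destroy the answer.

The corollary does not say that every run is bad. In particular, unpruned Gaussian Semantics retains the moments of each component, which is more information than the joint moments.

### 4.1 Satisfaction of the Hypotheses

**Proposition 4.5.** *$\mathit{Chain}_n$ satisfies H1 and H2.*

*Proof.* H2 is vacuous. For H1, variables not yet assigned have second moment zero, so they vanish under every matching measure. The remaining variables have law $\mu_i$ or $\mu_{i-1}\otimes\lambda$. The upper bound of Theorem 4.1 shows that $\mu_i$ is determined by its moments.

Suppose $\nu$ has all the moments of $\mu_{i-1}\otimes\lambda$, where $i\ge2$. Its image under $(x,l)\mapsto(x,x_{i-1}l)$ has the moments of $\mu_i$, and so equals $\mu_i$. Hence $\nu(x_{i-1}=0)=0$. The map is invertible where $x_{i-1}\ne0$, so $\nu=\mu_{i-1}\otimes\lambda$. ∎

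The usual sufficient conditions do not detect this. Already $X_2$ has no exponential moment and violates Carleman's condition.

### 4.2 Outline of the Proof

For the lower bounds, substitute $x_j=l_1\cdots l_j$. Polynomials of degree at most $r$ in $x$ become the space
$$V_r=\operatorname{span}\{l_1^{b_1}\cdots l_n^{b_n}: r\ge b_1\ge\dots\ge b_n\ge0\}.$$
A term of high degree in $l_{j+1}$ must therefore vanish to high order at $l_j=0$. On the other hand, a polynomial of degree $m$ and unit norm in $L^1(\lambda)$ is at most $m^{O(A)}$ on the complex disc of radius $A\ge1$. By the Schwarz lemma, vanishing to order well above $A\log m$ makes it negligible on $[-A,A]$.

So, for typical values of the earlier factors, the effective degree drops by one exponential per level (Lemma A.2). We then alter the distribution in a way that low effective degree barely detects, and repair the moments exactly by duality (Lemma A.3).

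For the upper bound, we localize $x_1$ with a nonnegative band-limited function that vanishes to high order at zero, and divide the other variables by $x_1$. This gives a positive measure whose first moments are very close to those of $\mu_{n-1}$. Induction applies at the cost of one exponential (Lemma B.2).

## 5 Further Related Work

**Rates of Approximation.** The logarithmic rate of polynomial approximation for the weight $e^{-|x|}$ was studied by Freud et al. [1978] and Lubinsky [2006], and sharpened by Bizeul and Klartag [2025]. The last work also shows that, for Lipschitz functions of $n$ independent copies, the $L^2$ rate worsens by at most a factor $\log\log n$. Our output is a polynomial image of independent factors with similar tails, yet its rate contains $n$ logarithms. We follow Bizeul and Klartag in using the generating function of the Meixner–Pollaczek polynomials. Klivans and Meka [2013] give multivariate moment-matching bounds under tail assumptions that fail here.

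**Determinacy.** Deducing multivariate determinacy from lower-dimensional conditions goes back to Eskin and Nussbaum. Putinar and Schmüdgen [2008] survey this work and prove a reduction theorem by disintegration. These results are qualitative. Our upper bound is a quantitative argument of the same kind for one family, and its one-dimensional step uses an idea of Bang [1953]. Indeterminate examples, such as the cube of a Gaussian [Berg 1988], violate H1 and so say nothing about the orders needed under it.

**Program Analysis.** Karimi et al. [2022] estimate univariate loop distributions by maximum entropy and Gram–Charlier series. Kofnov et al. [2023] treat joint distributions by orthogonal series, under support or integrability assumptions. Our theorems show that determinacy alone cannot replace such assumptions in an elementary guarantee based on moments.

## 6 Conclusions

For a short program without branches, joint moments determine the output only at an iterated-logarithmic rate, and we have identified that rate. An elementary error analysis of higher-order pruning must therefore use more than H1, H2 and the preservation of joint moments. It could use tail bounds, or the locations of the merged components.

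Two questions remain open. We have not determined the error of the particular fewest-components heuristic of Randone et al. when it is applied to the whole joint distribution. We also do not know whether a tower of height linear in the number of variables bounds the rate for every program satisfying H1.

## A Proof of the Lower Bounds

Let $\Lambda=\lambda^{\otimes n}$ and $\Pi(l)=(l_1,\,l_1l_2,\,\dots,\,l_1\cdots l_n)$, so that $\mu_n=\Pi_*\Lambda$. Expectations are taken under $\Lambda$, and $\mathbb E_j$ integrates out $l_j$ only. We write $\|p\|=\mathbb E|p|$.

### A.1 Preliminary Results

Let $w_0(z)=1/(2\cosh(\pi z/2))$. The Meixner–Pollaczek polynomial $P_b$, of degree $b$, is defined by
$$\sum_{b\ge0}P_b(z)\zeta^b=(1+\zeta^2)^{-1/2}e^{z\arctan\zeta},\qquad|\zeta|<1.$$
The following properties are standard. We include a proof for completeness.

**Lemma A.1.** *The $P_b$ are orthonormal for $w_0$, and:*

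1. *$\big|\int P_b(z)e^{i\xi z}w_0(z)\,dz\big|\le2e^{-|\xi|}$ for real $\xi$;*
2. *$|P_b(z)|\le2e^{\pi|z|/4}$ for real $z$;*
3. *$|P_b(z)|\le6(b+5)^{|z|}$ for complex $z$.*

*Proof.* We have $\int e^{\alpha z}w_0(z)\,dz=1/\cos\alpha$ for $|\operatorname{Re}\alpha|<\pi/2$. At $\zeta=\tan\alpha$, the generating function equals $e^{\alpha z}\cos\alpha$.

The product of the generating functions at small $\zeta$ and $\zeta'$ therefore integrates to $1/(1-\zeta\zeta')$, which gives orthonormality. Against $e^{i\xi z}w_0$, the generating function integrates to $1/(\cosh\xi-i\zeta\sinh\xi)$. The coefficients of this function are $(i\tanh\xi)^b/\cosh\xi$, which gives (1).

For $\zeta=\rho e^{i\theta}$ with $\rho<1$,
$$|\operatorname{Re}\arctan\zeta|\le\frac\pi4,\qquad|\operatorname{Im}\arctan\zeta|\le\frac12\log\frac{1+\rho}{1-\rho},\qquad|1+\zeta^2|\ge|\cos\theta|.$$
The mean of $|\cos\theta|^{-1/2}$ is at most 2, so Cauchy's formula gives
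$$|P_b(z)|\le2\rho^{-b}e^{\pi|\operatorname{Re}z|/4}\Big(\frac{1+\rho}{1-\rho}\Big)^{|\operatorname{Im}z|/2}.$$
Letting $\rho\to1$ gives (2). For (3), note that $P_0=1$. For $b\ge1$, take $\rho=b/(b+1)$ and use $e^{\pi/4}\sqrt{2b+1}\le b+5$. ∎

Every polynomial $p(l)$ has a finite expansion
$$p=\sum_b(Q_j^bp)\,P_b(l_j),\qquad Q_j^bp=\int p\,P_b(l_j)\,w_0(l_j)\,dl_j .$$
The coefficient $Q_j^bp$ does not depend on $l_j$, and operators with different $j$ commute. By Lemma A.1(2) and F1, we have $|P_b|w_0\le Kw$ with $K=2/\kappa$. Hence, pointwise,
$$|Q_j^bp|\le K\,\mathbb E_j|p|.\tag{1}$$

Fix a large absolute constant $t_*$. Call a sequence $t_1,\dots,t_n\ge t_*$ *admissible* if $t_1\ge r$ and $t_{j+1}\ge\log t_j$ for all $j<n$. For such a sequence, put
$$A_j=(\log t_j)^2,\qquad\Omega_j=\{l:|l_i|\le A_i\text{ for all }i<j\}.$$
By F3, when $t_*$ is large enough,
$$\Lambda(\Omega_n^c)\le\sum_{j<n}2e^{-A_j/400}\le\sum_{j<n}t_j^{-100}.\tag{2}$$

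**Lemma A.2 (degree collapse).** *For every admissible sequence, every $p\in V_r$ and every $j\le n$,*
$$\sum_{b\ge0}(b+5)\,\mathbb E\big[\mathbf 1_{\Omega_j}|Q_j^bp|\big]\le t_j^9\,\|p\|.$$

*Proof.* We use the following estimate, valid for $m\ge2\alpha\ge0$:
$$\sum_{b\ge0}\min(1,e^{m-b})(b+5)^\alpha\le(m+5)^{\alpha+1}.\tag{3}$$
Indeed, the terms with $b\le m$ contribute at most $(m+1)(m+5)^\alpha$. A term with $b>m$ is at most $(m+5)^\alpha e^{-(b-m)/2}$, so these contribute at most $3(m+5)^\alpha$.

Assume $\|p\|=1$. Put $m_j=t_j^4$ and $a_j(b)=\mathbb E[\mathbf 1_{\Omega_j}|Q_j^bp|]$. We claim that
$$a_j(b)\le K\min(1,e^{m_j-b}).\tag{4}$$
The bound $a_j(b)\le K$ follows from (1). For $j=1$ this suffices, since $Q_1^bp=0$ for $b>r$.

Assume (4) for some $j<n$. Fix $k$ and let $g=Q_{j+1}^kp$. The operator $Q_{j+1}^k$ annihilates every monomial with $b_{j+1}<k$. All other monomials of $V_r$ have $b_j\ge k$, so $l_j^k$ divides $g$.

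Fix the other variables, and apply the maximum principle to $g/l_j^k$ on the disc of radius $eA_j$. By Lemma A.1(3), for $|l_j|\le A_j$,
$$|g|\le6e^{-k}\sum_b(b+5)^{3A_j}\,|Q_{j+1}^kQ_j^bp|.$$
Integrate over $\Omega_{j+1}$, and enlarge the domain to $\Omega_j$ on the right. Since $\Omega_j$ does not involve $l_{j+1}$, we may apply (1) to $Q_{j+1}^k$. With (4) and (3), this gives
$$a_{j+1}(k)\le6Ke^{-k}\sum_b(b+5)^{3A_j}a_j(b)\le Ke^{-k}\cdot6K(m_j+5)^{3A_j+1}.$$
For large $t_*$,
$$\log\big(6K(m_j+5)^{3A_j+1}\big)\le13(\log t_j)^3\le13\,t_{j+1}^3\le m_{j+1}.$$
This proves (4) for $j+1$.

Finally, (3) with $\alpha=1$ bounds the sum in the lemma by $K(m_j+5)^2\le t_j^9$. ∎

The next lemma is the usual duality between polynomial inequalities and moment matching.

**Lemma A.3 (repair).** *Let $\Lambda'$ be a probability measure with finite moments such that $|\int p\,d(\Lambda'-\Lambda)|\le\delta\|p\|$ for all $p\in V_r$. Then there is $\nu\in\mathcal M_r(\mu_n)$ such that, for every measurable $f$ with $0\le f\le\gamma$,*
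$$\int f\,d\nu\ge\int f\circ\Pi\,d\Lambda'-\delta\gamma .$$

*Proof.* By the Hahn–Banach theorem in $L^1(\Lambda)$, there is a function $g$ with $|g|\le\delta$ and $\int p\,d(\Lambda'-\Lambda)=\int pg\,d\Lambda$ for all $p\in V_r$. The measure
$$\frac{\Lambda'+(\delta-g)\Lambda}{1+\delta}$$
dominates $\Lambda'/(1+\delta)$ and agrees with $\Lambda$ on $V_r$. Since $1\in V_r$, it is a probability measure. Let $\nu$ be its image under $\Pi$. ∎

### A.2 Proof of the Lower Bound in Theorem 4.1

Let $u$ exceed a large absolute constant, and let $r\le\exp_n(u)$. The sequence $t_j=\exp_{n-j+1}(u)$ is admissible and has $t_n=e^u$. By (2), $\Lambda(\Omega_n)\ge3/4$.

Put $\xi=10u$ and define
$$\frac{d\Lambda'}{d\Lambda}=1+\kappa\,\mathbf 1_{\Omega_n}\sin(\xi l_n)\frac{w_0(l_n)}{w(l_n)}.$$
This density lies in $[0,2]$ by F1. It integrates to one because $\sin(\xi z)w_0(z)$ is odd. Expanding $p\in V_r$ in the variable $l_n$ and using Lemmas A.1(1) and A.2, we obtain
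$$\Big|\int p\,d(\Lambda'-\Lambda)\Big|\le2e^{-\xi}t_n^9\|p\|=2e^{-u}\|p\|.$$
So Lemma A.3 applies with $\delta=2e^{-u}$.

As a test function take $f(x)=\min(\gamma,\operatorname{dist}(x,S))$, where
$$\gamma=\min\Big(1,\frac{2^n}{200u}\Big),\qquad S=\{x:x_{n-1}=0\ \text{ or }\ \sin(\xi x_n/x_{n-1})\le0\}.$$
It is 1-Lipschitz, and $f\circ\Pi$ vanishes wherever $d\Lambda'/d\Lambda<1$.

Suppose that $x=\Pi(l)$ satisfies $|x_{n-1}|\ge2^{n-1}$, $|l_n|\le1$ and $\sin(\xi l_n)\ge1/2$. If $\|y-x\|\le|x_{n-1}|/(10\xi)$, then $y_{n-1}\ne0$ and
$$\Big|\frac{y_n}{y_{n-1}}-l_n\Big|=\frac{|y_n-l_ny_{n-1}|}{|y_{n-1}|}\le\frac{4}{10\xi}.$$
Hence $y\notin S$, and so $f(x)=\gamma$.

By F4, the event $\Omega_n\cap\{|X_{n-1}|\ge2^{n-1}\}$ has probability at least $1/4$. It does not involve $l_n$. Therefore
$$\int f\circ\Pi\,d(\Lambda'-\Lambda)\ge\frac{\gamma\kappa}{8}\int_{|z|\le1,\ \sin\xi z\ge1/2}w_0(z)\,dz\ge c_1\gamma$$
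for an absolute constant $c_1>0$. Lemma A.3 now gives
$$e_n(r)\ge(c_1-2e^{-u})\gamma\ge c_1\gamma/2.$$

Finally, take $u=c_12^n/(800\varepsilon)$. If $\varepsilon_0$ is small enough, then $u$ is as large as required and $\gamma=4\varepsilon/c_1$. Thus $e_n(r)\ge2\varepsilon$ for every $r\le\exp_n(u)$. ∎

### A.3 Proof of Theorem 4.2

Choose $\eta$ with $\lambda([-\eta,\eta])=(\log s)/s$. By F1, $\eta\le C(\log s)/s\le1$ for large $s$. Let $\tau$ be the first index $j\in\{n-s,\dots,n-1\}$ with $|l_j|\le\eta$, if there is one. Let $l^0$ be $l$ with coordinate $\tau$ set to zero.

**Lemma A.4.** *Under the assumptions of Theorem 4.2, there is an event $W$, depending only on $l_1,\dots,l_{n-1}$, on which $\tau$ exists, such that $\Lambda(W)\ge1-2/s$ and*
$$\mathbb E\big[\mathbf 1_W|p(l)-p(l^0)|\big]\le\|p\|/\sqrt s\qquad\text{for all }p\in V_r.$$

*Proof.* Put $t=s^{1/20}$. Let $t_j=\exp_{n-s-j}(t)$ for $j\le n-s$, and $t_j=t$ for larger $j$. For large $s$ this sequence is admissible, since $t_1\ge\mathrm{tow}(n-s)$.

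Let $W=\Omega_n\cap\{\tau\text{ exists}\}$. By (2),
$$\Lambda(W^c)\le(s+1)t^{-100}+\Big(1-\frac{\log s}{s}\Big)^s\le\frac2s.$$

Lemma A.1(3) and the Schwarz lemma on the unit disc give $|P_b(z)-P_b(0)|\le12(b+5)\eta$ for $|z|\le\eta$. The event $W\cap\{\tau=j\}$ is contained in $\Omega_j\cap\{|l_j|\le\eta\}$. Neither $\Omega_j$ nor $Q_j^bp$ involves $l_j$, so Lemma A.2 gives
$$\mathbb E\big[\mathbf 1_{W\cap\{\tau=j\}}|p(l)-p(l^0)|\big]\le\frac{\log s}{s}\cdot12\eta\,t^9\|p\|.$$
Summing over the $s$ values of $j$ gives at most $C(\log s)^2s^{-11/20}\|p\|$. For large $s$ this is at most $\|p\|/\sqrt s$. ∎

Let $\Lambda'$ be the law of the vector that equals $l^0$ on $W$ and $l$ elsewhere. The last coordinate of $\Pi(l^0)$ is zero. Lemma A.3, with $\delta=1/\sqrt s$, therefore gives $\nu\in\mathcal M_r(\mu_n)$ with
$$\nu(x_n=0)\ge1-\frac2s-\frac1{\sqrt s}\ge1-\frac2{\sqrt s}.$$
To finish, apply Richter's theorem to the polynomials of degree at most $r$ and the indicator of $\{x_n=0\}$. ∎

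### A.4 Proof of Theorem 4.3

Regard $p$ as an element of $V_r$, and put $g=p-\mathbb E_np\in V_r$. Every monomial of $g$ is divisible by $l_1\cdots l_{n-1}$, so $g(l^0)=0$. Lemma A.4 gives
$$\sqrt s\;\mathbb E[\mathbf 1_W|g|]\le\|g\|.\tag{5}$$

Under $q$, the conditional density of $l_n=x_n/x_{n-1}$ given the earlier variables is $e^{-g}/Z$, where $Z=\int e^{-g}\,dl_n$ is finite almost everywhere. Since $\mathbb E_ng=0$, the conditional divergence is
$$\Delta=\mathrm{KL}(\lambda\,\|\,e^{-g}/Z)=\log Z-H\ge0.$$
By the chain rule, $\mathrm{KL}(\mu_n\|q)\ge\mathbb E\Delta$. We may assume that $\mathbb E\Delta$ is finite.

Let $g^-=\max(-g,0)$. By Jensen's inequality, Cauchy–Schwarz and F2,
$$\mathbb E_ng^-\le2\log\mathbb E_ne^{g^-/2}\le2\log\big(1+\|w\|_{L^2}\sqrt Z\big)\le C+\Delta.$$
Since $g$ has mean zero, it follows that
$$\|g\|=2\,\mathbb Eg^-\le2(C+\mathbb E\Delta).\tag{6}$$

Put $T=(4/\pi)\log(\kappa\sqrt s)$, which is at least 1 for large $s$. By F1, $w\ge1/\sqrt s$ on $[-T,T]$. Jensen's inequality on this interval gives
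$$\log Z\ge\log(2T)-\frac1{2T}\int_{-T}^T|g|\,dl_n\ge\log(2T)-\sqrt s\;\mathbb E_n|g|.$$
Integrating over $W$ and using (5) and (6), we obtain
$$\mathbb E\Delta\ge\mathbb E[\mathbf 1_W\Delta]\ge\Lambda(W)\big(\log(2T)-H\big)-2(C+\mathbb E\Delta).$$
Thus $3\,\mathbb E\Delta\ge\log\log s-O(1)$, which proves the theorem for large $s_0$. ∎

## B Proof of the Upper Bound

### B.1 Preliminary Results

For a finite signed measure $\sigma$ on $\mathbb R$, write $\hat\sigma(\xi)=\int e^{i\xi z}\,d\sigma(z)$.

**Lemma B.1.** *Let $m$ be an integer exceeding an absolute constant, and let $B\ge1$. Suppose that, for $0\le k\le m$,*
$$\int|z|^k\,d|\sigma|\le B\,200^kk!\qquad\text{and}\qquad\Big|\int z^k\,d\sigma\Big|\le4^{-m}.$$
*Then $|\hat\sigma(\xi)|\le Be^{-\sqrt m}$ for $|\xi|\le(\log m)/2000$.*

*Proof.* Put $\beta_k(\xi)=|\hat\sigma^{(k)}(\xi)|/(B\,200^kk!)$. For $k\le m$, this is at most 1 everywhere. Say that $\xi$ has *depth* $N\le m$ if $\beta_k(\xi)\le4^{k-N}$ for all $k\le N$. The origin has depth $m$.

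Suppose $\xi$ has depth $N$, and let $|h|\le1/800$. Taylor's formula, with remainder at the $N$th derivative, gives for $k\le N$
$$\beta_k(\xi+h)\le\sum_{i=k}^N\binom ik(200|h|)^{i-k}4^{i-N}\le\binom{N+1}{k+1}4^{k-N}\le4^{k-N/2}.$$
So $\xi+h$ has depth $\lfloor N/2\rfloor$.

For large $m$, every point in the stated range is reached in $\lfloor\frac12\log_2m\rfloor$ such steps. Its depth is therefore at least $\lfloor\sqrt m\rfloor$, and $4^{-\lfloor\sqrt m\rfloor}\le e^{-\sqrt m}$. ∎

Say that a function $g$ has *type* $(T,N)$ if $g(z)=\int e^{i\xi z}\,d\rho(\xi)$ for a complex measure $\rho$ on $[-T,T]$ of total variation at most $N$. In that case $|g|\le N$, and
$$\Big|\int g\,d\sigma\Big|\le N\sup_{|\xi|\le T}|\hat\sigma(\xi)|.\tag{7}$$
A product of functions of types $(T,N)$ and $(T',N')$ has type $(T+T',NN')$.

Let $J$ be the probability density proportional to $(\sin(z/4)/z)^4$, and let $J_T(z)=TJ(Tz)$. Every translate of $J_T$ has type $(T,T)$, and $\int|z|J_T(z)\,dz\le C/T$.

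Call a finite positive measure on $\mathbb R^n$ *$m$-accurate* if each of its moments of degree at most $2m$, including degree zero, exists and is within $4^{-m}$ of that of $\mu_n$. By F3, its integral of a squared monomial of degree at most $2m$ is then at most twice that of $\mu_n$. Let $\omega_n(m)$ be the supremum of $d(\nu,\mu_n)$ over all $m$-accurate $\nu$.

**Lemma B.2.** *There are absolute constants $C_1\ge M_0\ge7$ such that, for integers $m$ and $M$:*

1. *$\omega_1(m)\le C_1/\log m$ if $m\ge M_0$;*
2. *$\omega_n(m)\le C_1\,\omega_{n-1}(M)+C_1^n/M$ if $n\ge2$, $M\ge\max(n,M_0)$ and $m\ge e^{M^5}$.*

*Proof.* Let $\nu$ be $m$-accurate, and let $f$ be 1-Lipschitz with $|f|\le1$.

For (1), put $\sigma=\nu-\lambda$ and $T=(\log m)/2000$. By Cauchy–Schwarz and F3, Lemma B.1 applies with $B=3$. The function $f$ differs from $\int f(t)J_T(\cdot-t)\,dt$ by at most $C/T$. When we integrate the latter against $\sigma$, the range $|t|\le m$ contributes at most $6mTe^{-\sqrt m}$ by (7). The range $|t|>m$ contributes at most $C/m$ by Markov's inequality. This proves (1).

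For (2), write $x=(z,x')$ with $z=x_1$. Under $\mu_n$, the vector $x'/z$ has law $\mu_{n-1}$ and is independent of $z$.

*Step 1: localization.* Put
$$\chi(z)=1-\Big(\frac{\sin M^3z}{M^3z}\Big)^2,\qquad\varphi_t(z)=J_{M^4}(z-t)\,\chi(z)^{2M}.$$
We have $0\le\chi\le1$. Moreover $\chi(z)=\int(1-e^{i\xi z})\,d\rho(\xi)$ for a probability measure $\rho$ on $[-2M^3,2M^3]$. Since
$$\frac{1-e^{i\xi z}}z=-i\int_0^\xi e^{i\theta z}\,d\theta,$$
both $\chi$ and $\chi/z$ have type $(2M^3,2M^3)$. Both vanish at $z=0$. Thus, for $0\le k\le2M$, the function $\varphi_t/z^k$ vanishes at $0$ and has type $(5M^4,\,M^4(2M^3)^{2M})$.

Let $\nu_t$ be the image of the positive measure $\varphi_t(z)\nu$ under $x\mapsto x'/z$. The corresponding image of $\varphi_t(z)\mu_n$ is $\alpha_t\mu_{n-1}$, where $\alpha_t=\int\varphi_t\,d\lambda$.

*Step 2: the localized moments.* Fix a multi-index $a$ with $|a|\le2M$. Let $\sigma_a$ be the $z$-marginal of $(x')^a(\nu-\mu_n)$. By F3,
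$$\Big(\int(x')^{2a}\,d\mu_n\Big)^{1/2}\le(400M)^{2Mn}.$$
By Cauchy–Schwarz and $m$-accuracy, $\sigma_a$ satisfies the hypotheses of Lemma B.1 with $B=3(400M)^{2Mn}$. For large $M_0$ we have $5M^4\le(\log m)/2000$, so (7) gives
$$\Big|\int y^a\,d(\nu_t-\alpha_t\mu_{n-1})\Big|=\Big|\int\frac{\varphi_t(z)}{z^{|a|}}\,d\sigma_a\Big|\le M^4(2M^3)^{2M}Be^{-\sqrt m}\le M^{-2}4^{-M}.$$
The last inequality uses $n\le M$ and $\sqrt m\ge e^{M^5/2}$. Hence $\nu_t/\alpha_t$ is $M$-accurate in dimension $n-1$ for every $t$ in
$$I=\{t:|t|\le M,\ \alpha_t\ge M^{-2}\}.$$

*Step 3: little mass is lost.* For $|z|\ge M^{-2}$ we have $1-\chi^{2M}\le2/M$. By F2, $\lambda(|z|<M^{-2})\le C/M$. Together with the first-moment bounds for $\lambda$ and $J_{M^4}$, this gives
$$\int\alpha_t\,dt\ge1-\frac CM,\qquad\int(1+|t|)\,\alpha_t\,dt\le C.\tag{8}$$
It follows that $\int_I\alpha_t\,dt\ge1-C/M$.

For $t\in I$, the mass of $\nu_t$ is at least $(1-4^{-M})\alpha_t$. The mass of $\nu$ is at most $1+4^{-m}$. So the function $\Phi=\int_I\varphi_t\,dt$, which takes values in $[0,1]$, satisfies
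$$\int(1-\Phi(z))\,d(\nu+\mu_n)\le C/M.\tag{9}$$

*Step 4: reassembly.* Put $f_t(y)=f(t,ty)$. Then $f_t/(1+|t|)$ is 1-Lipschitz and bounded by 1. For $z\neq0$,
$$|f(x)-f_t(x'/z)|\le|z-t|\,\|x\|/|z|.$$
Since $\chi^{2M}/|z|\le2M^3$, we get
$$\int\varphi_t(z)\,|f(x)-f_t(x'/z)|\,dt\le C\|x\|/M.\tag{10}$$
Also $\int\|x\|\,d(\nu+\mu_n)\le C\cdot100^n$, by Cauchy–Schwarz and F3. Combining (9) and (10),
$$\Big|\int f\,d(\nu-\mu_n)\Big|\le\frac{C\cdot100^n}M+\int_I\alpha_t\,\Big|\int f_t\,d\Big(\frac{\nu_t}{\alpha_t}-\mu_{n-1}\Big)\Big|\,dt.$$
By Step 2 and (8), the last term is at most $C\,\omega_{n-1}(M)$. This proves (2). ∎

### B.2 Proof of the Upper Bound in Theorem 4.1

Put $u=(2C_1)^n/\varepsilon$, so that $u\ge\max(n,M_0)$. Define $M_1=\lceil e^u\rceil$ and $M_{j+1}=\lceil e^{M_j^5}\rceil$. By Lemma B.2 and induction on $j\le n$,
$$\omega_j(M_j)\le jC_1^j/u .$$
In particular $\omega_n(M_n)\le\varepsilon$. Every measure in $\mathcal M_{2M_n}(\mu_n)$ is $M_n$-accurate, so $r_n(\varepsilon)\le2M_n$.

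Finally, $M_1^6\le e^{7u}$ and $M_{j+1}^6\le64e^{6M_j^5}\le e^{M_j^6}$. Therefore
$$r_n(\varepsilon)\le M_n^6\le\exp_n(7u)\le\exp_n\!\big((14C_1)^n/\varepsilon\big).\qquad∎$$
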